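\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cv}{\operatorname{cv}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\re}{\operatorname{Re}}

\title{The exact area sample size for model-free\\ confidence intervals of oracle length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based intervals for small area means are short, but their coverage depends on the model. We determine exactly how many units per area are needed for intervals with model-free, finite-sample marginal coverage to become equally short as the number of areas grows. In the nested error model with smooth sub-Gaussian random effects, the answer is four minus the number of light tails of the error density: two for normal or uniform errors, three for exponential or log-normal errors, and four for logistic or Student errors. For normal errors with unknown area-specific variances, the answer is three. A single method, which assumes only a bound on the average within-area variance, attains the oracle length in all these cases. With fewer units, every valid method is longer by a fixed factor. The proofs rest on two new uniqueness theorems for exchangeable sequences.
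\end{abstract}

\section{Introduction} \label{sec:intro}

Conformal prediction lets the analyst use a model without relying on it. The coverage holds whether or not the model is right, and when it is right, a well-chosen score loses almost nothing in length (Lei et al., 2018). It is much less clear whether the same can be had for the expectations of the outcomes, since an expectation is never observed and cannot be used for calibration.

To fix ideas, let there be $m$ areas, where area $i$ has a fixed distribution $F_i$ on $\R$ with mean $\theta_i$. We observe $n$ independent and identically distributed (IID) draws $\y_i=(y_{i1},\dots,y_{in})$ from $F_i$, independently between the areas. A \emph{method} produces, for each $m$, intervals $\mathcal C_1,\dots,\mathcal C_m$ from all the data, possibly with randomisation. Following Zhang and Tuoto (2026), we ask for marginal confidence coverage at a level $\alpha\in(0,1)$,
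\begin{equation} \label{cover}
\frac1m\sum_{i=1}^m \Pr(\theta_i\in\mathcal C_i)\ \ge\ \alpha .
\end{equation}
Useful inference on means requires some restriction (Bahadur and Savage, 1956). We fix a constant $B$, as large as one likes, and call a method \emph{valid} if \eqref{cover} holds for every $m$ and every population $F_1,\dots,F_m$ whose variances satisfy
\begin{equation} \label{bound}
\frac1m\sum_{i=1}^m \V(F_i)\ \le\ B .
\end{equation}
The $F_i$ may otherwise be skewed, discrete and unrelated to one another.

\subsection{Small area estimation as a motivating application}

In small area estimation (SAE), $n$ is small and $m$ is large. Short intervals are obtained from a model that links the areas, such as the nested error model (Battese et al., 1988)
\begin{equation} \label{modI}
y_{ik}=\theta_i+e_{ik},\qquad \theta_i\sim G,
\end{equation}
where the errors have a common distribution with mean zero. Unknown area-specific variances, as in Hwang et al. (2009), lead to the model
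\begin{equation} \label{modII}
y_{ik}=\theta_i+\sigma_i e_{ik},\qquad (\theta_i,\sigma_i)\sim G,\qquad e_{ik}\sim \mathrm N(0,1).
\end{equation}
In both models the area parameters and the errors are all drawn independently. Covariates are deferred to Section \ref{sec:design}.

Zhang and Tuoto (2026) obtain coverage without a linking model, given symmetric errors, by centring a conformal interval halfway between the direct estimate and the regression fit. This costs length. Suppose both terms of \eqref{modI} are normal, and let $\gamma$ be the share of $\theta_i$ in the variance of the area sample mean $\bar y_i$. For large $m$ their interval is longer than the model-based one by the factor $1/\{2\sqrt{\gamma(1-\gamma)}\}$. They close by asking how efficiency can be improved without losing coverage, and in particular how to treat areas with different, unknown variances.

\subsection{Critical sample size}

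Call a method \emph{efficient} at a model if, under that model, its expected average length is asymptotically no greater than that of an oracle who knows the model completely. The \emph{critical sample size} $n^*$ is the least $n$ at which a valid and efficient method exists. Under the regularity conditions of Theorem \ref{thm:main}, we shall prove that
\[
n^*=4-(\text{number of light tails of the error})\quad\text{in model \eqref{modI}},\qquad n^*=3\quad\text{in model \eqref{modII}}.
\]
A tail is light if it decays faster than every exponential. For the standard normal model, therefore, the two units needed to estimate an area's variance already give full efficiency with model-free coverage. Unknown area-specific variances cost exactly one more unit.

The empirical Bayes intervals of Morris (1983) have been freed from the assumption of a normal $G$ by Armstrong et al. (2022) and Xie (2026). Their guarantees are asymptotic, and use normal or approximately normal errors with known or consistently estimated variances. Without such assumptions, Medarametla and Cand\`es (2021) and Lee and Barber (2021) show limits to inference on regression functions, and the latter show that repeated observations help.

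Our upper bounds depend on whether the law of $n$ observations determines the model among \emph{all} mixtures of IID laws, a property called $n$-rigidity by Newman (2026b). Vandermeulen and Scott (2019) prove 4-rigidity for finite mixtures with linearly independent components, and 2-rigidity under joint irreducibility. Newman (2026a) conjectured 2-rigidity for model \eqref{modI} with both terms normal, and Zheng and Zhou (2026) proved it, using Cram\'er's decomposition theorem. Newman (2026b) proves 4-rigidity under a completeness condition and 3-rigidity under a stronger localisation condition. He also shows that spherical symmetry of three coordinates forces a scale mixture of centred normal sequences.

We go beyond these results in three respects.
\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item Two observations suffice for \emph{every} error distribution with two light tails and every sub-Gaussian $G$, so that normality plays no special part. One light tail gives three.
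\item Three observations suffice for model \eqref{modII} with \emph{every} $G$, although this model generally fails the completeness condition.
\item With fewer observations, every valid method loses a fixed factor in length, at every level $\alpha$. Non-uniqueness of the model would not by itself imply this.
\end{itemize}

\subsection{Outline of development}

Section \ref{sec:dev} constructs a valid method that is efficient at every rigid model, and then gives the two rigidity theorems and the lower bound. Section \ref{sec:app} combines them for SAE. Section \ref{sec:final} contains final remarks. All the proofs are in Appendix \ref{sec:proof}.

\section{Efficient model-free confidence intervals} \label{sec:dev}

\subsection{Certified intervals}

A \emph{model} $\Pi$ is the law of a random distribution $F$, where the space of distributions carries the weak topology. Write $\theta$ for the mean of $F$, and $Fa=\int a\,dF$. An area sample $\y$ then has the law $Q_\Pi=\E_\Pi(F^{\otimes n})$. The model is \emph{$n$-rigid} if no other model has the same $Q_\Pi$. By marginalisation, $n$-rigidity implies $(n+1)$-rigidity. Let $\mathcal M$ be the set of models with $\E_\Pi\V(F)\le B$.

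A \emph{rule} $I$ maps one area sample, and an independent random seed, to a possibly empty interval. Let $\cv(I,\Pi)=\Pr_\Pi(\theta\in I)$ and $\len(I,\Pi)=\E_\Pi|I|$. The \emph{oracle length} is
\[
L_n(\Pi)=\inf\{\len(I,\Pi):\ \cv(I,\Pi)\ge\alpha\}.
\]
When both terms of \eqref{modI} are normal, this is the length of the usual posterior interval with known parameters. For a given method, let
\[
\lambda_m(\Pi)=\E\Big(\frac1m\sum_{i=1}^m|\mathcal C_i|\Big),\qquad F_1,\dots,F_m\ \text{IID from}\ \Pi .
\]
The method is efficient at $\Pi$ if $\limsup_m\lambda_m(\Pi)\le L_n(\Pi)$, with $n$ fixed.

Fix a countable, uniformly dense subset $\mathcal T$ of the continuous compactly supported functions on $\R^n$. A rule is \emph{simple} if it chooses, with rational probabilities, among finitely many open intervals $(a(\y),b(\y))$ with $a,b\in\mathcal T$. List the simple rules as $I_1,I_2,\dots$, and list the functions $\min\{1,\max(a,0)\}$, $a\in\mathcal T$, as $T_1,T_2,\dots$. Put
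\[
\epsilon_m=\sqrt{\frac{\log(3m^2)}{2m}},\qquad r_m=\sqrt{\frac{Bm}{1-\alpha}} .
\]

\begin{center}
\begin{tabular}{lp{13.5cm}}
\multicolumn{2}{l}{\textit{Algorithm-I. Certified intervals}}\\ \toprule
\multicolumn{2}{l}{Input: $\y_1,\dots,\y_m$, $\alpha$, $B$}\\
1: & let $\widehat{\mathcal M}$ contain the $\Pi\in\mathcal M$ with $|Q_\Pi T_j-\frac1m\sum_i T_j(\y_i)|<\epsilon_m$ for all $j\le m$;\\
2: & for $j\le m$, certify $I_j$ if $\widehat{\mathcal M}\neq\emptyset$ and $\cv(I_j,\Pi)\ge\alpha+\epsilon_m+\frac2m$ for all $\Pi\in\widehat{\mathcal M}$;\\
3: & apply $I_1,\dots,I_m$ to all the areas, with independent seeds;\\
4: & let $\mathcal D_1,\dots,\mathcal D_m$ be the intervals of the certified rule with the least total length, or $\mathcal D_i=\R$ if no rule is certified;\\
\multicolumn{2}{l}{Output: $\mathcal C_i=\mathcal D_i\cap[\bar y_i-r_m,\ \bar y_i+r_m]$}\\ \bottomrule
\end{tabular}
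\end{center}

Guarding against all mixing distributions compatible with the data is a familiar idea; see Armstrong et al. (2022) and Ignatiadis and Wager (2022). Here the mixture is over entire area distributions.

\begin{lemma} \label{lem:valid}
Algorithm-I is valid.
\end{lemma}

\begin{lemma} \label{lem:eff}
Algorithm-I is efficient at every $n$-rigid $\Pi\in\mathcal M$. Its expected average length is also at most $L_n(\Pi)+o(1)$ along any sequence of fixed populations satisfying \eqref{bound}, for which the uniform law $\Pi_m$ on $F_1,\dots,F_m$ converges weakly to $\Pi$.
\end{lemma}

Notice that the algorithm is not told which model to aim at. It remains to find out when a model is rigid, and what is lost otherwise.

\subsection{Rigidity (I): common error distribution}

The right tail of the error $e$ is \emph{light} if $\E\exp(te)<\infty$ for all $t>0$, and the left tail is light if this holds for all $t<0$. The law $G$ is \emph{sub-Gaussian} if $\int\exp(c\theta^2)\,dG<\infty$ for some $c>0$.

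\begin{theorem} \label{thm:loc}
In model \eqref{modI}, let $G$ be sub-Gaussian, and let the error distribution be arbitrary, with $\tau\in\{0,1,2\}$ light tails. Then the model is $(4-\tau)$-rigid.
\end{theorem}

The case $\tau=0$ also follows from Theorem 1.9 of Newman (2026b). Light tails help because they provide \emph{nonnegative} unbiased estimators of $\exp(t\theta)$. In a competing model, each area has a formal transform $N(z)$ that stands in for $\exp(z\theta)$, and two observations give $\E\{N(t)N(-t)\}=1$. Nonnegativity turns this identity into a bound. The Phragm\'en--Lindel\"of argument behind Hardy's (1933) uncertainty principle then forces $N(z)N(-z)\equiv1$.

Some tail condition on $G$ is necessary, even for bounded errors. Let $\Pr(\theta=k)=2^{-k-1}$ for $k=0,1,\dots$, and let $e$ be Bernoulli$(1/3)$; centring is immaterial here. A pair of observations has the same law if $F=\delta_0$ with probability $\frac19$, and $F$ is uniform on $\{k,k+1\}$ with probability $\frac89\,2^{-k-1}$.

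\subsection{Rigidity (II): area-specific variances}

In model \eqref{modII}, the conditional expectation of any bounded function of one observation solves the heat equation in $(\theta,\sigma^2)$. When $G$ has a positive continuous density, these expectations are therefore not dense in $L^2(G)$. This is the failure of completeness mentioned earlier, and a different argument is needed.

\begin{theorem} \label{thm:scale}
Let $y_1,y_2,y_3$ be IID given a random distribution $F$. If the law of $(y_1,y_2,y_3)$ is invariant under rotations about the axis $(1,1,1)$, then $F$ is almost surely normal, possibly with zero variance. Moreover, model \eqref{modII} is 3-rigid for every $G$.
\end{theorem}

No moments are assumed. Smith (1981) characterised location-scale mixtures of normal sequences by centred spherical symmetry in every dimension. By de Finetti's theorem and Theorem \ref{thm:scale}, dimension three is enough for an infinite exchangeable sequence. In dimension two the symmetry says no more than exchangeability.

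\subsection{Miscoverage with fewer units}

The right tail of an error density $f$ is \emph{heavy} if for each $d>0$ there is $c_d<\infty$ such that $f(y-d)\le c_d f(y)$ for all $y$. The left tail is heavy if the same holds with $f(y+d)$. A heavy tail cannot be light, as one sees by integrating the inequality against $\exp(ty)$.

Put $\sigma\equiv1$ in model \eqref{modI}. We call $G$ \emph{regular} if it has a positive, continuously differentiable density $g$ on the whole parameter space, $\R$ or $\R\times(0,\infty)$, with
\[
\int\big(|\partial g/\partial\theta|+g/\sigma\big)<\infty .
\]
Examples are a normal $\theta$ or a finite normal mixture, together with an independent inverse gamma $\sigma^2$ in model \eqref{modII}.

\begin{theorem} \label{thm:lower}
Let $G$ be regular and $\E_\Pi\V(F)<B$. Suppose that either
\begin{itemize}[leftmargin=9mm,itemsep=0pt]
\item[(a)] $\Pi$ is model \eqref{modI}, $n\le3$, and the error has a density of bounded variation with at least $n-1$ heavy tails; or
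\item[(b)] $\Pi$ is model \eqref{modII} and $n\le2$.
\end{itemize}
Then there is $\delta>0$ such that every valid method has $\lambda_m(\Pi)\ge(1+\delta)L_n(\Pi)>0$ for all large $m$.
\end{theorem}

The bound applies even to a method designed with full knowledge of $\Pi$. Along the line through two distributions of the model, $F^{\otimes n}$ is a polynomial of degree $n$. Probability can thus be moved among $n+2$ points of the line without changing the law of the data. Vandermeulen and Scott (2019) use such moment matching to show non-uniqueness. Here the two ends and an interior point supply three points, and each heavy tail supplies one more, just beyond an end. The main task is to place the points so that every nearly optimal rule loses coverage.

\section{Application} \label{sec:app}

\subsection{Critical sample sizes for small area models}

The main result follows at once from Lemmas \ref{lem:valid} and \ref{lem:eff} and Theorems \ref{thm:loc}--\ref{thm:lower}.

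\begin{theorem} \label{thm:main}
Let $\alpha\in(0,1)$, let $G$ be regular, and let $\E_\Pi\V(F)<B$.
\begin{itemize}[leftmargin=9mm,itemsep=0pt]
\item[(i)] In model \eqref{modI}, suppose that $G$ is sub-Gaussian, and that the error density has bounded variation, $\tau$ light tails and $2-\tau$ heavy tails. Then $n^*=4-\tau$.
\item[(ii)] In model \eqref{modII}, $n^*=3$.
\end{itemize}
In both cases Algorithm-I is valid and efficient for every $n\ge n^*$, and no valid method is efficient for $n<n^*$.
\end{theorem}

Part (i) covers every log-concave error density $f$. Such a density is bounded and unimodal, so it has bounded variation. If its support is unbounded to the right and the slope of $-\log f$ is at most some $b<\infty$, the right tail is heavy with $c_d=\exp(bd)$. Otherwise the right tail is light. The left tail is treated alike. Table \ref{tab:n} lists some common cases.

\begin{table}[ht]
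\centering
\caption{Critical sample size by error distribution, centred to have mean zero.} \label{tab:n}
\begin{tabular}{lcc} \toprule
Error distribution & Light tails & $n^*$\\ \midrule
Normal, skew-normal, finite normal mixture, uniform & 2 & 2\\
Exponential, gamma (shape $\ge1$), Gumbel, log-normal & 1 & 3\\
Laplace, logistic, Student (finite variance) & 0 & 4\\ \midrule
Normal with unknown area-specific variances & 2 & 3\\ \bottomrule
\end{tabular}
\end{table}

Part (ii) answers, in the limit of many areas, the question of Zhang and Tuoto about unknown variances. With three units per area, no $\sigma_i$ can be estimated consistently. Valid intervals nevertheless match an oracle who knows that the errors are normal and knows the joint law of $(\theta_i,\sigma_i)$, including any dependence between the two.

\subsection{Covariates, sampling design and medians} \label{sec:design}

\paragraph{Covariates} Let the working model have $\theta_i=\mu(x_i)+v_i$. Split the areas into two halves and fit $\hat\mu$ on one. Apply Algorithm-I, with $3B$ in place of $B$, to $y_{ik}-\hat\mu(x_i)$ in the other, and add $\hat\mu(x_i)$ back. Then exchange the halves. Given the fit, the residuals come from a fixed population with unchanged variances, so Lemma \ref{lem:valid} gives \eqref{cover} however poor the fit may be. If the working model holds and the fit is consistent, the residual populations converge to the model $\Pi$ of $v_i+e_{ik}$. When $\Pi$ is $n$-rigid, Lemma \ref{lem:eff} bounds the expected average length, given the population and the fit, by $L_n(\Pi)+o_p(1)$.

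\paragraph{Sampling design} Sampling with replacement from a finite area population gives IID draws, so \eqref{cover} is then a design-based statement. A randomly ordered simple random sample without replacement from $N_i$ units can be converted exactly into such draws. When $j$ distinct units have been used, repeat one of them at random with probability $j/N_i$, and otherwise take the next sampled unit.

\paragraph{Medians} Let $\theta$ instead be the midpoint of the medians of $F$, which is the centre of any symmetric $F$. Drop \eqref{bound}, let $\mathcal M$ contain all models, and output $\mathcal D_i$. The proof of Lemma \ref{lem:valid} then gives \eqref{cover} for all populations. The median is weakly continuous wherever it is unique. Hence, at an $n$-rigid model with unique medians, the proof of Lemma \ref{lem:eff} bounds the average length by the corresponding oracle length plus $o_p(1)$.

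\subsection{Speed of convergence}

For the normal model, the smallest sample sizes necessarily come with slow convergence.

\begin{coro} \label{coro:slow}
In model \eqref{modI}, let $G$ be regular, let the errors be normal with variance in $(0,B)$, and let $n\in\{2,3\}$. There is $c<\infty$ such that every valid method satisfies
\[
\lambda_m(\Pi)-L_n(\Pi)\ \ge\ \exp\big(-c\sqrt{\log m}\,\big)\qquad\text{for all large } m .
\]
\end{coro}

With normal random effects and two or three units, the excess length can thus be made to vanish, but not as fast as any power of $m$.

\section{Final remarks} \label{sec:final}

Model-free coverage of area means is compatible with oracle length from an exactly determined sample size onwards. In the nested error model, that size depends on the error density only through its two tails. It does not depend on the level $\alpha$, the bound $B$ or the ratio of the variance components.

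These results describe what is attainable. Algorithm-I involves an infinite-dimensional linear programme, and we do not claim that it is competitive for moderate $m$. Its coverage is marginal over the areas, as for conformal confidence intervals. Practical algorithms and sharp rates remain to be found.

The critical sample size for non-normal errors with area-specific scales also remains open. Light tails alone do not give 3-rigidity there. The uniform laws on $[0,1]$, $[0,2]$ and $[1,2]$ are equally spaced on a line. A model that charges all three can be perturbed, invisibly to three observations, by the weights $(-1,4,-6,4,-1)$ on these points and the two midpoints between them.

\appendix
\section{Proofs} \label{sec:proof}

\noindent Proof of Lemma \ref{lem:valid}.
\begin{proof}
The algorithm is measurable, since the strict inequalities in step 1 make both ``$\widehat{\mathcal M}\ne\emptyset$'' and ``some member of $\widehat{\mathcal M}$ violates the inequality in step 2'' open conditions on the data.

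By \eqref{bound}, the uniform law $\Pi_m$ on $F_1,\dots,F_m$ belongs to $\mathcal M$. Both $\frac1m\sum_iT_j(\y_i)$ and the fraction of areas covered by $I_j$ are averages of $m$ independent variables in $[0,1]$. Their expectations are $Q_{\Pi_m}T_j$ and $\cv(I_j,\Pi_m)$. By Hoeffding's inequality, a one-sided deviation of at least $\epsilon_m$ has probability at most $\exp(-2m\epsilon_m^2)=1/(3m^2)$. Take a union bound over $3m$ such deviations. With probability at least $1-1/m$, we have $\Pi_m\in\widehat{\mathcal M}$ and every certified rule covers a fraction at least $\alpha+2/m$ of the areas.

If $\alpha+2/m>1$, no rule is ever certified and the $\mathcal D_i$ have marginal coverage $1$. Otherwise their marginal coverage is at least $(1-1/m)(\alpha+2/m)\ge\alpha+1/m$. By Chebyshev's inequality, the final intersection costs at most $B/r_m^2=(1-\alpha)/m$. In both cases \eqref{cover} follows.
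\end{proof}

\noindent Proof of Lemma \ref{lem:eff}.
\begin{proof}
Fix $\ell>L_n(\Pi)$. Mixing a nearly optimal rule with a small probability of a long fixed interval gives a rule $I$ with
\begin{equation} \label{strict}
\len(I,\Pi)<\ell,\qquad \cv(I,\Pi)>\alpha .
\end{equation}
We may take $I$ to be simple. Indeed, the pair $(\len,\cv)$ is the mean over the seed of a vector in $\R^2$. It is therefore a finite convex combination of the pairs of non-randomised rules, and the weights can be approximated by rationals. For each of these rules, intersect with a long fixed interval, replace the empty set by a point, and widen slightly at both ends. Then approximate the endpoints in $L^1(Q_\Pi)$ by members of $\mathcal T$. These steps can be made to preserve \eqref{strict}.

We claim that, for any sequence $\Pi^k\in\mathcal M$,
\begin{equation} \label{claim}
Q_{\Pi^k}T_j\to Q_\Pi T_j\ \text{ for all } j\qquad\Longrightarrow\qquad \liminf_k\cv(I,\Pi^k)\ge\cv(I,\Pi).
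\end{equation}
The hypothesis gives $Q_{\Pi^k}\to Q_\Pi$ weakly. The mean measures of $F$ under $\Pi^k$ are then tight, and hence so are the $\Pi^k$. The map $F\mapsto F^{\otimes n}$ is continuous, so every subsequential limit has the sample law $Q_\Pi$. By rigidity $\Pi^k\to\Pi$, and so $(F,\y)$ converges in law.

Next, $\theta$ is tight under the $\Pi^k$, because $y_1$ is tight and $\E(y_1-\theta)^2\le B$. The mean of $y$ clipped to $[-r,r]$ is a continuous function of $F$. It differs from $\theta$ by at most $\{\V(F)+\theta^2\}/r$, which tends to zero in probability as $r\to\infty$, uniformly in $k$. Thus $(\theta,\y)$ converges in law. The sets $\{a(\y)<\theta<b(\y)\}$ are open, and \eqref{claim} follows from the portmanteau theorem.

By \eqref{claim}, the following holds for all large $m$: every $\Pi'\in\mathcal M$ with $|Q_{\Pi'}T_j-Q_\Pi T_j|<2\epsilon_m$ for all $j\le m$ has $\cv(I,\Pi')\ge\alpha+\epsilon_m+2/m$. So, for large $m$, the rule $I$ is certified whenever $\Pi\in\widehat{\mathcal M}$. Under the model, Hoeffding's inequality gives this event probability at least $1-1/m$. Therefore
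\[
\lambda_m(\Pi)\le\len(I,\Pi)+2r_m/m<\ell\qquad\text{for all large } m .
\]
For fixed populations, use $\Pi_m$ in place of $\Pi$ in the last paragraph. We have $Q_{\Pi_m}\to Q_\Pi$, so \eqref{claim} still applies. Also $\len(I,\Pi_m)\to\len(I,\Pi)$, since the endpoints of $I$ are bounded and continuous.
\end{proof}

We use two classical results (Titchmarsh, 1939, Chapters 5 and 8). The first is the Phragm\'en--Lindel\"of principle: if a function is analytic and $O(\exp(b|z|^2))$ on a closed sector of opening less than $\pi/2$, a bound on the two sides holds throughout the sector. The second is Hadamard's theorem: an entire function of order at most two with no zeros is the exponential of a polynomial of degree at most two. Part (a) below is a random version of the usual step in the proof of Hardy's theorem.

\begin{lemma} \label{lem:PL}
A random entire function $\Phi$ is almost surely constant in $z$ if, for some constants $b,c>0$, either
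\begin{itemize}[leftmargin=9mm,itemsep=0pt]
\item[(a)] $\E|\Phi(z)|\le c\exp\{b(\re z)^2\}$ for all $z$, and $\E|\Phi(t)|\le c$ for all real $t$; or
\item[(b)] $\E|\Phi(z)|\le c\exp(b|z|^2)$ for all $z$, and $\E|\Phi(z)|\le c$ on the six rays $\arg z\in\frac\pi3\mathbb Z$.
\end{itemize}
\end{lemma}

\begin{proof}
By Cauchy's formula, $\E\sup_{|z|\le r}|\Phi(z)|<\infty$ for every $r$. So for any event $A$, the function $\Psi(z)=\E\{1_A\Phi(z)\}$ is entire and obeys the same bounds. It suffices to prove that $\Psi$ is bounded. Liouville's theorem then gives $\E[1_A\{\Phi(z)-\Phi(0)\}]=0$ for all $A$ and $z$, and the result follows by continuity in $z$.

In case (b), apply the Phragm\'en--Lindel\"of principle in each of the six sectors. In case (a), take $z=t+\ii\omega$ in the first quadrant and $\varepsilon>0$. The function $\Psi(z)\exp(\ii\varepsilon z^2)$ has modulus $|\Psi(z)|\exp(-2\varepsilon t\omega)$. This is at most $c$ if $\omega=0$ or $\omega\ge bt/(2\varepsilon)$. The remaining sector has opening less than $\pi/2$, so the bound holds there too. Letting $\varepsilon\to0$ gives $|\Psi|\le c$ in the quadrant. The other quadrants follow by reflection.
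\end{proof}

\noindent Proof of Theorem \ref{thm:loc}.
\begin{proof}
Let $P_\theta$ be the law of $\theta+e$, and let $\varphi$ be the characteristic function of $e$. Let $F$ be a random distribution on a probability space $\Omega$, with
\begin{equation} \label{moment}
\E(F^{\otimes n})=\int P_\theta^{\otimes n}\,dG(\theta),\qquad n=4-\tau .
\end{equation}
In this proof $\theta$ denotes the variable of integration, and $\|\cdot\|$ the norm of $L^2(G)$. As $G$ is sub-Gaussian, there are constants $b,c$ with
\begin{equation} \label{subG}
\|\exp(z\theta)\|\le c\exp\{b(\re z)^2\}.
\end{equation}
The isometry in Step 1 and the reduction to indicators in Step 4 are also the basis of the proofs in Newman (2026b).

\emph{Step 1: a random transform.} For bounded complex Borel $a$, put $Ka(\theta)=P_\theta a$. The two-dimensional marginal of \eqref{moment} gives $\E|Fa|^2=\|Ka\|^2$. Hence $U(Ka)=Fa$ defines a linear isometry into $L^2(\Omega)$. Its domain contains $\exp(\ii\omega\theta)$ for all small real $\omega$, since $\varphi(\omega)\neq0$ for these. If $u$ is orthogonal to the domain, the entire function $\int\bar u\exp(z\theta)\,dG$ vanishes on a segment, hence everywhere, and so $u=0$. Thus $U$ extends to all of $L^2(G)$. It commutes with complex conjugation, $U1=1$, and
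\begin{equation} \label{iso}
\E(Uu\cdot Uu')=\int uu'\,dG .
\end{equation}

Define $N(z)=\sum_{k\ge0}z^kU(\theta^k)/k!$. Since $|r\theta|^k/k!\le2^{-k}\exp(2r|\theta|)$, we have
\[
\E\sum_{k\ge0}\frac{r^k|U(\theta^k)|}{k!}\le2\,\|\exp(2r|\theta|)\|\le4c\exp(4br^2).
\]
Markov's inequality and the Borel--Cantelli lemma, along integer $r$, show that $N$ is almost surely entire of order at most two. Its coefficients are real, $N(0)=1$, and $N(z)=U\exp(z\theta)$ almost surely for each $z$.

It suffices to find a real random variable $\Theta$ with
\begin{equation} \label{goal}
N(z)=\exp(z\Theta).
\end{equation}
Indeed, \eqref{iso} then gives $\E\exp(\ii\omega\Theta)=\int\exp(\ii\omega\theta)\,dG$, so that $\Theta\sim G$. By the definition of $U$, the characteristic function of $F$ is $\varphi(\omega)N(\ii\omega)$, almost surely for all rational $\omega$ and hence for all $\omega$. So $F=P_\Theta$.

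\emph{Step 2: positivity.} Let $t$ be real with $\E\exp(te)<\infty$, and put
\[
a_k(y)=\min\{k,\ \exp(ty)/\E\exp(te)\}.
\]
Then $Ka_k$ increases to $\exp(t\theta)$, pointwise and in $L^2(G)$. Hence $Fa_k$ increases to $N(t)$ almost surely, and $N(t)\ge0$.

\emph{Step 3: two light tails, or none.} Let $\Phi(z)=N(z)N(-z)$. If $\tau=2$, Step 2 and \eqref{iso} give $\E|\Phi(t)|=\E\Phi(t)=1$ for all real $t$. By \eqref{subG} and the Cauchy--Schwarz inequality, $\E|\Phi(z)|\le c^2\exp\{2b(\re z)^2\}$. Lemma \ref{lem:PL}(a) yields $\Phi\equiv1$.

If $\tau=0$, then $n=4$. For small $\omega$ we have $N(\ii\omega)=Fa$ with $a(y)=\exp(\ii\omega y)/\varphi(\omega)$. So \eqref{moment} gives $\E|N(\ii\omega)|^2=\E|N(\ii\omega)|^4=1$. Hence $\Phi(\ii\omega)=|N(\ii\omega)|^2=1$ almost surely for all small rational $\omega$, and again $\Phi\equiv1$.

In both cases $N$ has no zeros, so $N(z)=\exp(\Theta z+\Gamma z^2)$ by Hadamard's theorem. Here $\Theta=N'(0)$ is real, and $\Phi\equiv1$ forces $\Gamma=0$. This is \eqref{goal}.

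\emph{Step 4: one light tail.} Now $n=3$, and by reflection we may suppose that the right tail is light. For bounded $a$, \eqref{moment} gives
\[
\E(Fa\cdot|Uu|^2)=\int Ka\cdot|u|^2\,dG ,
\]
first for $u$ in the range of $K$, and then by continuity for all $u\in L^2(G)$. Fix $x\in\R$ and let $W_x=U1_{\{\theta\le x\}}$. Taking $a=a_k$ and using monotone convergence, we get
\begin{equation} \label{third}
\E\{N(t)W_x^2\}=\int_{\theta\le x}\exp(t\theta)\,dG\le\exp(tx),\qquad t\ge0 .
\end{equation}
Put $X=\min(W_x^2,1)$ and
\[
\Phi(z)=X\cdot U\big[\exp\{z(\theta-x)\}1_{\{\theta>x\}}\big].
\]
A power series gives an entire version of $\Phi$, as in Step 1. The growth condition of Lemma \ref{lem:PL}(a) follows from \eqref{subG}, with larger constants. For $t\le0$, the isometry gives $\E|\Phi(t)|\le1$, and $\E|\Phi(t)|\to0$ as $t\to-\infty$. For $t\ge0$, Step 2 and \eqref{third} give
\[
\E|\Phi(t)|\le\exp(-tx)\,\E\{W_x^2N(t)\}+\big\|\exp\{t(\theta-x)\}1_{\{\theta\le x\}}\big\|\le2 .
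\]
So $\Phi$ is constant, and the limit at $-\infty$ shows that it is zero. At $z=0$ this says $X(1-W_x)=0$, that is, $W_x\in\{0,1\}$ almost surely.

By \eqref{iso}, $\E W_x=G(-\infty,x]$, and $\E\{W_x(1-W_{x'})\}=0$ for $x<x'$. The indicators $W_x$ thus increase with $x$. The variable $\Theta=\inf\{x\in\mathbb Q:W_x=1\}$ has law $G$, and $W_x=1_{\{\Theta\le x\}}$ almost surely for rational $x$. The isometries $U$ and $u\mapsto u(\Theta)$ agree on a set with dense span, so they are equal. This gives \eqref{goal}.
\end{proof}

\noindent Proof of Theorem \ref{thm:scale}.
\begin{proof}
Let $\zeta=\exp(2\pi\ii/3)$, and define
\[
M(z)=\int\exp(zy-y^2)\,dF(y),\qquad \Phi(z)=M(z)\,M(\zeta z)\,M(\zeta^2z).
\]
The function $M$ is entire, positive on $\R$, and satisfies $|M(z)|\le\exp(|z|^2/4)$. With $Z=y_1+\zeta y_2+\zeta^2y_3$ and $D=y_1^2+y_2^2+y_3^2$, we have $\Phi(z)=\E\{\exp(zZ-D)\mid F\}$.

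A rotation about $(1,1,1)$ through an angle $\beta$, suitably oriented, preserves $D$ and multiplies $Z$ by $\exp(\ii\beta)$. The average of $\exp\{zZ\exp(\ii\beta)\}$ over $\beta$ is $1$. Rotation invariance therefore gives $\E\Phi(z)=\E\exp(-D)\le1$ for every $z$. For real $t$,
\[
\Phi(t)=M(t)\,|M(\zeta t)|^2\ge0 ,
\]
so $\E|\Phi(t)|\le1$ on the whole real axis. Since $\Phi(\zeta z)=\Phi(z)$, this bound holds on all six rays of Lemma \ref{lem:PL}(b). Hence $\Phi\equiv M(0)^3>0$ almost surely, and $M$ has no zeros.

By Hadamard's theorem, $\log M$ is a polynomial of degree at most two. It is real and convex on $\R$, so $\exp(-y^2)\,dF(y)$ is a multiple of a normal law or of a point mass. Thus $F$ is a point mass or has a density that is the exponential of a quadratic. As $F$ has total mass one, $F=\mathrm N(\Theta,\Sigma^2)$ for some random $\Theta$ and $\Sigma\ge0$.

The law of three observations from model \eqref{modII} has the required invariance. Any model with the same law therefore consists of normal distributions. The characteristic function of $(y_1,y_2)$ at $(\omega_1,\omega_2)$ is
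\[
\E\exp(\ii u\Theta-r\Sigma^2/2),\qquad u=\omega_1+\omega_2,\quad r=\omega_1^2+\omega_2^2 .
\]
For each real $u$, this transform is thus determined for $r\ge u^2/2$, and by analyticity for all $r>0$. Uniqueness of Laplace and Fourier transforms gives $(\Theta,\Sigma)\sim G$.
\end{proof}

\noindent Proof of Theorem \ref{thm:lower}.
\begin{proof}
Write $L=L_n(\Pi)$ and $Q=Q_\Pi$. A long fixed interval shows that $L<\infty$. The law of $(\theta,\y)$ is absolutely continuous with respect to the product of Lebesgue measure and $Q$. Rules of small expected length therefore have uniformly small coverage, and $L>0$. Put
\[
S=\lceil4(2L+1)/\alpha\rceil,\qquad \rho=\alpha/\{12(S+1)\}.
\]
Let $\eta$ denote the parameter, $\theta$ or $(\theta,\sigma)$, and $P_\eta$ the corresponding area distribution. Let $v$ be the total variation of the density of $e$. For a nonnegative, continuously differentiable function $q$ of $\eta$, put
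\[
\Lambda(q)=\int\big(|\partial q/\partial\theta|+6vq/\sigma\big)\,d\eta .
\]
Fix $q=\chi g$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$, $|\partial\chi/\partial\theta|\le1$, and $\chi=1$ on a large compact set. By regularity, that set can be chosen so that
\begin{equation} \label{cut}
\int(g-q)\,d\eta\le\rho,\qquad \Lambda(g-q)\le\rho .
\end{equation}
We shall choose further constants $d>S$, $h\in(0,1]$, $\varepsilon>0$ and $\delta\in(0,1]$, in this order. None will depend on the method.

\emph{Step 1: models with the same sample law.} Let $\eta'=\theta+d$ in case (a), and $\eta'=(\theta+d,\sigma/2)$ in case (b). The signed measure
\[
F_{\eta,x}=(1-x/d)P_\eta+(x/d)P_{\eta'}
\]
has total mass one and mean $\theta+x$. It is a distribution for $0\le x\le d$. Define the nodes
\[
\mathcal X=\{0,d\},\quad\{-h,0,d\},\quad\{-h,0,d,d+h\}\qquad\text{for } n=1,\,2,\,3,\ \text{respectively}.
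\]
If $n\ge2$, then $P_{\eta'}$ is bounded by a constant multiple of $P_\eta$, uniformly on the support of $q$. In case (a) this is the heavy right tail, which we may assume by reflection. In case (b) the density ratio is at most $2\exp\{2d^2/(3\sigma^2)\}$. If $n=3$, the heavy left tail gives the reverse bound as well. So for small $h$, $F_{\eta,x}$ is a distribution for all $x\in\mathcal X$ and all $\eta$ in the support of $q$.

Fix $s\in\{1,\dots,S\}$, and define the weights
\[
w_s=1,\qquad w_x=-\prod_{x'\in\mathcal X\setminus\{x\}}\frac{s-x'}{x-x'}\quad(x\in\mathcal X).
\]
The only negative weights are $w_0$ and $w_d$. For any function $H$, Lagrange's formula gives
\begin{equation} \label{lagr}
\sum_{x\in\mathcal X\cup\{s\}}w_xH(x)=H(s)-p(s),
\end{equation}
where $p$ is the polynomial of degree at most $n$ that agrees with $H$ on $\mathcal X$. Writing $[F]$ for the unit mass at $F$, let
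\[
\Pi^{(s)}=\Pi+\varepsilon\int\sum_{x\in\mathcal X\cup\{s\}}w_x\,[F_{\eta,x}]\ q(\eta)\,d\eta .
\]
The negative terms remove mass only from distributions of the original model. They do so with a bounded, compactly supported density in the parameter, while $g$ is positive and continuous. Hence, for small $\varepsilon$ and all $s$, the measure $\Pi^{(s)}$ is nonnegative and gives $\V(F)$ an integral less than $B$. The sum \eqref{lagr} vanishes for polynomials of degree at most $n$, and $F_{\eta,x}^{\otimes n}$ is such a polynomial in $x$. So $\Pi^{(s)}$ is a model, and its sample law is $Q$.

\emph{Step 2: a short rule cannot gain by a shift.} Let $I$ be any rule with
\begin{equation} \label{short}
\len(I,\Pi)\le(1+\delta)L,\qquad\cv(I,\Pi)\ge\alpha-\delta .
\end{equation}
Put $C(x)=\Pr_\Pi(\theta+x\in I)$. If $C(x)>\alpha$, use $I-x$ with probability $\alpha/C(x)$ and the empty set otherwise. This rule has coverage $\alpha$, so $L\le\alpha(1+\delta)L/C(x)$. Consequently
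\begin{equation} \label{shift}
C(x)\le\alpha+\delta\quad\text{for all }x,\qquad C(0)\ge\alpha-\delta .
\end{equation}
An interval $I$ contains at most $|I|+1$ of the points $\theta+1,\dots,\theta+S$. Thus $\sum_{s=1}^SC(s)\le2L+1$, and we can fix $s\in\{1,\dots,S\}$ with $C(s)\le\alpha/4$.

\emph{Step 3: coverage along the line.} For $J\subset\{1,\dots,n\}$, let $\Pr_{\eta,J}$ draw $y_k$ from $P_{\eta'}$ if $k\in J$ and from $P_\eta$ otherwise, independently. Define
\[
C_J(x)=\int{\Pr}_{\eta,J}(\theta+x\in I)\,q(\eta)\,d\eta,\qquad H(x)=\sum_J\Big(1-\frac xd\Big)^{n-|J|}\Big(\frac xd\Big)^{|J|}C_J(x).
\]
Expanding $F_{\eta,x}^{\otimes n}$ and using \eqref{lagr}, we obtain
\begin{equation} \label{loss}
\cv(I,\Pi^{(s)})=C(0)-\varepsilon\{p(s)-H(s)\}.
\end{equation}

The substitution $u=\theta+x$ moves the dependence of $C_J$ on $x$ into translations of $q$ and of the $n\le3$ sampling densities. A translation by $\Delta$ changes $q$ in $L^1$ by at most $|\Delta|\int|\partial q/\partial\theta|$, and each sampling density by at most $2v|\Delta|/\sigma$. Hence $C_J$, which lies in $[0,1]$, is Lipschitz with constant $\Lambda(q)$. In the same way, by \eqref{cut}, $C-C_\emptyset$ lies in $[0,\rho]$ and is Lipschitz with constant $\rho$.

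For $x\in[-1,d+1]$ we have $x/d\in[-1,2]$. So there is an absolute constant $A\ge1$ such that, on this range,
\[
|H(x)-C_\emptyset(x)|\le A|x|/d ,
\]
and $H$ is Lipschitz with constant $\Lambda'=A\{\Lambda(q)+1\}$. Notice that $\Lambda'$ does not depend on $d$, $h$ or $I$. Together with Step 2, these bounds give
\begin{equation} \label{three}
H(s)\le\frac\alpha4+\frac{AS}d,\qquad H(0)\ge\alpha-\delta-\rho,\qquad \frac{H(0)-H(-h)}h\ge-\frac{2\delta}h-\rho-\frac Ad .
\end{equation}

\emph{Step 4: the loss of coverage.} In divided differences, Newton's formula for $n=3$ reads
\[
p(s)=H(0)+s\,H[-h,0]+s(s+h)\,H[-h,0,d]+s(s+h)(s-d)\,H[-h,0,d,d+h].
\]
For $n=2$ the last term is absent. By the Lipschitz bound, $H[-h,0,d]$ and $H[0,d,d+h]$ are at most $2\Lambda'/d$ in absolute value. The third-order difference is therefore at most $4\Lambda'/d^2$ in absolute value. So for $n=2,3$,
\[
p(s)\ge H(0)+s\,H[-h,0]-6S(S+1)\Lambda'/d .
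\]
For $n=1$ we simply have $p(s)\ge H(0)-S/d$. Put $A'=2AS+6S(S+1)\Lambda'$. In all three cases, \eqref{three} yields
\[
p(s)-H(s)\ \ge\ \tfrac34\alpha-(S+1)\rho-A'/d-\delta(1+2S/h).
\]
Now fix $d>\max(S,12A'/\alpha)$, take $h$ and $\varepsilon$ as in Step 1, and put
\begin{equation} \label{delta}
\delta=\min\Big\{\frac{\alpha}{12(1+2S/h)},\ \frac{\varepsilon\alpha}8\Big\}.
\end{equation}
Then $p(s)-H(s)\ge\alpha/2$. By \eqref{shift} and \eqref{loss}, every rule satisfying \eqref{short} has
\begin{equation} \label{fail}
\min_{1\le s\le S}\cv(I,\Pi^{(s)})\le\alpha+\delta-\varepsilon\alpha/2\le\alpha-3\delta .
\end{equation}

\emph{Step 5: from methods to rules.} Given a valid method, define a rule $I^m$ as follows. Put $\y$ in a uniformly random position $i$, simulate the other $m-1$ samples independently from $Q$, and return $\mathcal C_i$. Then $\len(I^m,\Pi)=\lambda_m(\Pi)$.

Let $\Pi'$ be one of $\Pi,\Pi^{(1)},\dots,\Pi^{(S)}$. As $Q_{\Pi'}=Q$, the value $\cv(I^m,\Pi')$ is the marginal coverage of the method when $F_1,\dots,F_m$ are IID from $\Pi'$. Conditioning on the population gives
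\begin{equation} \label{lln}
\cv(I^m,\Pi')\ge\alpha\,{\Pr}_{\Pi'}\{\text{\eqref{bound} holds}\},
\end{equation}
and the right side tends to $\alpha$ by the law of large numbers. For large $m$, all $S+1$ coverages are therefore at least $\alpha-\delta$. In view of \eqref{fail}, the first inequality of \eqref{short} must fail. That is, $\lambda_m(\Pi)>(1+\delta)L$.
\end{proof}

\noindent Proof of Corollary \ref{coro:slow}.
\begin{proof}
Keep $S$, $q$ and $d$ from the last proof, and let $h\to0$. The weights are $O(1/h)$, so we take $\varepsilon=c_1h$ with a small constant $c_1>0$. Then \eqref{delta} gives $\delta\ge c_2h$ for some $c_2>0$. The measures $F_{\eta,-h}$ and $F_{\eta,d+h}$ are now signed. Steps 2--4 did not use their positivity, so \eqref{short} still implies \eqref{fail}, with $\cv(I,\Pi^{(s)})$ defined by \eqref{loss}.

By the form of the normal likelihood ratio, these two measures are negative only where $|y-\theta|$ exceeds a constant multiple of $\log(1/h)$. Their negative parts thus integrate $1+|y-\theta|$ to at most $\kappa=\exp\{-c_3\log^2(1/h)\}$, for some $c_3>0$ and all small $h$. Replace each by its normalised positive part, translated so as to restore the mean. The translation is $O(\kappa)$ and the densities have uniformly bounded variation, so the change in total variation distance is $O(\kappa)$. The variances remain uniformly bounded.

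For small $c_1$, this replacement turns $\Pi^{(s)}$ into a model $\widetilde\Pi^{(s)}$, whose expected variance is below $B$ by a margin independent of $h$. Its sample law is within $O(\kappa)$ of $Q$ in total variation. The coverage of any rule under it is within $O(\kappa)$ of \eqref{loss}. By Chebyshev's inequality, \eqref{bound} fails under $\widetilde\Pi^{(s)}$ with probability $O(1/m)$. Allowing for the $m-1$ simulated samples, the argument for \eqref{lln} gives
\[
\cv(I^m,\Pi^{(s)})\ge\alpha-O(1/m)-O(m\kappa),\qquad \cv(I^m,\Pi)\ge\alpha .
\]
Choose $h=\exp\{-\sqrt{2(\log m)/c_3}\}$, so that $\kappa=m^{-2}$. Both error terms are then $o(\delta)$. As before, $\lambda_m(\Pi)>(1+\delta)L\ge L+c_2Lh$ for all large $m$, which proves the claim.
\end{proof}

\end{document}
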